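\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\Sv}{\mathcal S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde{\mathcal O}}

\title{Minimax Regret of Robust Satisficing Gaussian Process Bandits:\\ Observed Attacks Remove a Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian process (GP) bandits in which an adversary perturbs every action, and a learner who sees the perturbed point tries to keep its reward above a threshold $\tau$. For the Mat\'ern-$\nu$ kernel in $m$ dimensions, existing guarantees are weaker than the rate $T^{(\nu+m)/(2\nu+m)}$ of unperturbed optimization. We show that the optimal rate is polynomially \emph{below} it, provided $\tau$ is met on a ball of fixed radius that is at least as large as the attacks. For $\nu\ge2$ and any perturbation norm, the minimax net shortfall is $\tilde\Theta(T^{(\nu+m-1)/(2\nu+m-1)})$, the unperturbed rate in dimension $m-1$. The minimax lenient regret is the larger of this and $\tilde\Theta(T^{(2\nu+3m)/(4\nu+4m)})$. For rougher functions the shape of the ball matters: the same formulas hold for $\ell_1$ and $\ell_\infty$ attacks at every $\nu>0$, while Euclidean attacks with $1\le\nu<2$ have the net rate $T^{(m+1)/(m+3)}$. One algorithm attains both optimal rates without knowing the attack budget. Given a lower bound on the radius, it does not need $\tau$ either. We also prove that the existing algorithm AdveRS-2 is polynomially suboptimal.
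\end{abstract}

\section{Introduction}

In many applications of Bayesian optimization, the input that is executed differs from the input that was requested. Robust optimization (RO) protects against this by maximizing the worst reward over a ball of prescribed radius \cite{bogunovic}. Robust satisficing (RS) \cite{long} fixes an acceptable reward $\tau$ and seeks the action that protects it best. Saday, Y{\i}ld{\i}r{\i}m and Tekin \cite{saday} brought RS to GP bandits under attack. In their model the adversary moves each action within an unknown budget, and the learner observes the moved point and its noisy value. When some action meets $\tau$ against all allowed attacks, their algorithm AdveRS-2 has lenient regret $\tO(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. For the Mat\'ern kernel this is $\tO(T^{(2\nu+3m)/(4\nu+2m)})$, which is vacuous when $m\ge2\nu$.

What is the true cost of learning to withstand these attacks? The natural guess is $T^{(\nu+m)/(2\nu+m)}$, the minimax rate without perturbations \cite{scarlett}. The known lower bounds for robust GP optimization support this guess, since they match the unperturbed ones even at a fixed radius \cite{bogunovic,cai}.

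The guess is wrong. Unperturbed optimization is hard because a narrow peak can hide anywhere in an $m$-dimensional domain. A ball of fixed radius cannot hide in that way. Nearby balls overlap, so an attack on one is evidence against the others, unless it lands near the boundary of their union. That boundary has dimension $m-1$. To exploit this, the learner must test whole balls and share the evidence between them.

\paragraph{Related Works}
The lower bounds of \cite{bogunovic,cai} charge the learner for the worst perturbation of its action, which it must locate by itself. Ma, Chen and Scarlett \cite{ma} obtain $\tO(\sqrt{T\gamma_T})$ regret for that criterion when the learner chooses the perturbations it samples. Kinnunen et al.\ \cite{kinnunen} study RS with clean evaluations, and observe empirically that AdveRS-2 wastes samples inside the region above $\tau$. Lenient regret is due to \cite{merlis}. At the largest attainable threshold, our net regret is the pure-strategy maximin regret of Ito et al.\ \cite{ito}, in a game where the opponent moves second.

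Several of our tools have precedents. We use testing by betting \cite{shafer}, online regression as a subroutine \cite{foster}, and local polynomial confidence bounds \cite{liu}. Independent sets play the role they have in bandits with side observations \cite{mannor}. One counting step uses the sampling method of Clarkson and Shor \cite{clarkson}, and the gain from curvature parallels the approximation of convex bodies by polytopes \cite{dudley}. Our lower bounds adapt the bump constructions of \cite{scarlett} and the moment matching used for testing positivity in \cite{juditsky}.

\paragraph{Contributions}
We determine the minimax lenient and net regret in the model of \cite{saday}, at a fixed radius and up to logarithmic factors. The result covers every norm when $\nu\ge2$, the Euclidean norm when $\nu\ge1$, and polyhedral norms when $\nu>0$ (Corollary~\ref{cor:minimax}). The upper bounds hold for every norm and every $\nu>0$, and always beat the unperturbed rate (Theorem~\ref{thm:upper}). They are attained without knowing the budget, from either a threshold or a lower bound on the radius. The latter option selects $\tau$ adaptively, a problem raised in \cite{saday}. Finally, no sharper analysis of AdveRS-2 can reach these rates (Proposition~\ref{prop:advers}). Table~\ref{tab:rates} gives examples.

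\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$(m,\nu)$ & Bound in \cite{saday} & Unperturbed & Lenient, $\ell_2$ & Net, $\ell_2$ & Net, $\ell_\infty$\\
\midrule
$(1,3/2)$ & $0.750$ & $0.625$ & $0.600$ & $0.500$ & $0.500$\\
$(2,3/2)$ & $0.900$ & $0.700$ & $0.643$ & $0.600$ & $0.625$\\
$(2,5/2)$ & $0.786$ & $0.643$ & $0.611$ & $0.583$ & $0.583$\\
$(6,3/2)$ & $>1$ & $0.833$ & $0.778$ & $0.778$ & $0.813$\\
\bottomrule
\end{tabular}
\caption{Exponents of $T$. The last three columns are the minimax exponents proved here.}
\label{tab:rates}
\end{table}

\section{Problem Formulation}

Let $\X=[0,1]^m$. Let $k$ be the Mat\'ern kernel of smoothness $\nu>0$ with $k(x,x)=1$, and let $\Hk$ be its reproducing kernel Hilbert space. The unknown function satisfies $\|f\|_\Hk\le B$, so $|f|\le B$. Perturbations are measured in a known norm $\|\cdot\|$, scaled so that $\X$ has diameter one. Put
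\[
\Ball(c,r)=\{x\in\X:\|x-c\|\le r\}.
\]
We write $|\cdot|$ for ordinary length. The norm is \emph{Euclidean} if it is a multiple of $|\cdot|$, and \emph{polyhedral} if its unit ball is a polytope. The kernel metric $d_k(x,x')=\sqrt{2-2k(x,x')}$ used in \cite{saday} has Euclidean balls.

In round $t\le T$ the learner selects $\tilde x_t\in\X$. The adversary, knowing $f$, the history and $\tilde x_t$, selects $x_t\in\Ball(\tilde x_t,\epsilon_t)$. The learner observes $x_t$ and $y_t=f(x_t)+\eta_t$, but not the budget $\epsilon_t$. The noise $\eta_t$ is $R$-sub-Gaussian given the history and $x_t$, with $R>0$.

Constants $C$ may depend on $m$, $k$, $B$, $R$ and the norm. The notation $\tO$ also hides powers of $\log(T/\zeta)$, where $\zeta\in(0,1)$ is the failure probability and $T\ge2$.

\subsection{Robust Satisficing}

The best reward that can be guaranteed at radius $r$ is
\[
V(r)=\max_{c\in\X}\ \min_{x\in\Ball(c,r)}f(x).
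\]
Fix $\rho\in(0,1]$ and a threshold $\tau\in[-B,B]$.

\begin{assumption}\label{ass:feasible}
There is $\epsilon\in[\rho,1]$ such that $V(\epsilon)\ge\tau$ and $\epsilon_t\le\epsilon$ for all $t$.
\end{assumption}

The largest $r$ with $V(r)\ge\tau$ is the \emph{critical radius} of \cite{saday}, and AdveRS-2 is analyzed there for budgets that do not exceed it. Assumption~\ref{ass:feasible} adds only a lower bound $\rho$ on this radius. The critical radius is positive whenever $\tau<\max f$.

\subsection{GP Regression}

For a regularization parameter $\lambda>0$, the posterior mean and variance after $t$ rounds are
\[
\mu_t(x)=\boldsymbol k_t(x)^\top(\boldsymbol K_t+\lambda\boldsymbol I)^{-1}\boldsymbol y_t,\qquad
\sigma_t^2(x)=1-\boldsymbol k_t(x)^\top(\boldsymbol K_t+\lambda\boldsymbol I)^{-1}\boldsymbol k_t(x).
\]
Here $\boldsymbol k_t(x)=(k(x_i,x))_{i\le t}$, and $\boldsymbol K_t$ is the kernel matrix of $x_1,\dots,x_t$. Set $s=\nu+m/2$. The space $\Hk$ is the Sobolev space $H^s(\X)$, with an equivalent norm \cite{wendland}. We use three standard facts.
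\begin{itemize}
\item[(F1)] On any cube of side $w$ in $\X$, the function $f$ is uniformly within $Cw^\nu$ of a polynomial of degree at most $\lceil s\rceil$ \cite{dupont}.
\item[(F2)] For $\varepsilon\le1$, the unit ball of $\Hk$ is covered by $\exp(C\varepsilon^{-m/s})$ balls of radius $\varepsilon$ in the supremum norm \cite{edmunds}.
\item[(F3)] $|f(x)-f(x')|\le B\,d_k(x,x')\le C|x-x'|^{\min\{\nu,1\}}\sqrt{\log(e+1/|x-x'|)}$.
\end{itemize}

\subsection{Regret Measures}

The \emph{lenient regret} and the \emph{net regret} are
\[
R^l_T=\sum_{t=1}^T(\tau-f(x_t))^+,\qquad R^n_T=\sum_{t=1}^T(\tau-f(x_t)).
\]
The second lets good rounds compensate for bad ones. Both $R^n_T$ and the robust satisficing regret of \cite{saday} are at most $R^l_T$.

We call the problem \emph{curved} if the norm is Euclidean and $\nu<2$. Define
\[
\bar\nu=\begin{cases}2\min\{\nu,1\}&\text{in the curved case,}\\ \nu&\text{otherwise,}\end{cases}
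\qquad
\alpha_n=\frac{\bar\nu+m-1}{2\bar\nu+m-1},\qquad
\alpha_l=\max\Big\{\alpha_n,\ \frac{2\nu+3m}{4\nu+4m}\Big\}.
\]
Both exponents are strictly smaller than $(\nu+m)/(2\nu+m)$.

\section{Algorithm and Theoretical Results}

We use the parameters
\[
\Delta=T^{\alpha_n-1},\qquad w=1/\lceil\Delta^{-1/\nu}\rceil,\qquad \lambda=T^{m/(2s+m)},\qquad L=C_1\log(T/\zeta),
\]
where $C_1$ is a large constant. Partition $\X$ into \emph{cells}, which are cubes of side $w$ and hence of diameter $w$. Let $h\le1$ be the largest reciprocal of an integer such that $B\,d_k(x,x')\le\Delta$ whenever $\|x-x'\|\le3h$. By (F3), $1/h=\tO(\Delta^{-1/\min\{\nu,1\}})$. The candidate actions are the grid $\G=(h\mathbb Z)^m\cap\X$. Put $H=1+\log|\G|$.

\paragraph{Confidence Intervals}
Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $\lceil s\rceil$, in coordinates that map the cell of $x$ to the unit cube. Let $n_t(x)$ be the number of rounds $i<t$ with $x_i$ in that cell. Summing over these rounds, define
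\begin{gather*}
\Sigma_t=D\boldsymbol I+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad
\hat f_t(x)=\phi(x)^\top\Sigma_t^{-1}\sum_i\phi(x_i)y_i,\\
\varsigma_t^2(x)=\phi(x)^\top\Sigma_t^{-1}\phi(x),\qquad
W_t(x)=C_0\big[\big(\sqrt L+\Delta\sqrt{n_t(x)}\big)\varsigma_t(x)+\Delta\big].
\end{gather*}
Set $\mathrm{ucb}_t=\hat f_t+W_t$. We use the GP posterior only for prediction, and denote its error by $e_t=f(x_t)-\mu_{t-1}(x_t)$.

\begin{lem}\label{lem:conf}
For suitable $C_0$ and $C_1$, with probability at least $1-\zeta/2$,
\[
|f-\hat f_t|\le W_t\ \text{ on }\X\quad\text{and}\quad\eta_t^2\le2L\quad\text{for all }t\le T,\qquad\text{and}\qquad\sum_{t\le T}e_t^2\le CL\lambda.
\]
\end{lem}

\paragraph{Exposed points}
The next lemma bounds the number of balls that the adversary can attack separately. It is the source of the dimension $m-1$.

\begin{lem}\label{lem:exposed}
Let $0<r\le3$ and $x_1,\dots,x_N,c_1,\dots,c_N\in\X$.
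\begin{enumerate}
\item[(a)] Suppose the $x_i$ lie in distinct cells, $\|x_i-c_i\|\le r+w$, and $\|x_j-c_i\|>r$ for $j\ne i$. Then $N\le C_2r^{-1}w^{-(m-1)}$.
\item[(b)] Suppose the norm is Euclidean, $\|x_i-c_i\|\le r$, and $\|x_j-c_i\|>r+h$ for $j\ne i$. Then $N\le C_2r^{-m}h^{-(m-1)/2}$.
\end{enumerate}
\end{lem}

Let $K=K(r)$ be the bound in (b) in the curved case, and the bound in (a) otherwise. Taking $C_2$ large, we have $K\ge1$. For $r\ge\rho/2$,
\begin{equation}\label{eq:K}
K=\tO\big(\rho^{-m}\Delta^{-(m-1)/\bar\nu}\big).
\end{equation}

\paragraph{Algorithm for a fixed level and radius}
The procedure $\textsc{Run}(u,r)$ in Algorithm~\ref{alg:run} tests, for each $c\in\G$, the hypothesis that $f\ge u-\Delta$ on $\Ball(c,r+h)$. It keeps a set $\Sv$ of \emph{survivors} and works in \emph{phases}. Each phase has an integer parameter $n$, and marks every cell as open or closed. We use the following terms.
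\begin{itemize}
\item A candidate $c$ \emph{covers} $x$ if $\|x-c\|\le r+h$.
\item A point is \emph{deep} if at least $n$ survivors cover it, and \emph{shallow} otherwise.
\item A survivor $c$ is \emph{playable} if every shallow point of $\Ball(c,r)$ lies in an open cell.
\end{itemize}

Evidence against a survivor is recorded in \emph{accounts}, one for each rule for choosing a stake $a_t\ge0$. The rules are the constant stakes $a_t=a\in\Lambda:=\{\Delta,2\Delta,\dots\}\cap(0,2B+2\Delta]$ and the predictive stake $a_t=\frac12(u-\Delta-\mu_{t-1}(x_t))^+$. To \emph{credit} a survivor is to add
\[
Z_t=a_t(u-\Delta-y_t)-a_t^2/2
\]
to each of its accounts, using that account's stake.

A deep attack is credited to exactly $n$ survivors. Equal sharing keeps a prediction error at a heavily covered point from cancelling the evidence gathered elsewhere. A shallow attack lands in an open cell, where it shrinks the confidence interval. The difficulty is to keep some survivor playable while opening few cells.

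\begin{algorithm}[h]
\caption{$\textsc{Run}(u,r)$}\label{alg:run}
\begin{algorithmic}[1]
\State $\Sv\gets\{c\in\G:\mathrm{ucb}_t\ge u-\Delta\text{ on }\Ball(c,r)\}$, where $t$ is the next round
\While{$\Sv\ne\emptyset$} \Comment{start a phase}
 \State $M\gets|\Sv|$, $n\gets\lceil M/(32K)\rceil$; close all cells; set all accounts to zero
 \While{$|\Sv|>M-M/(16H)$}
  \While{no survivor is playable}
   \State For each $c\in\Sv$, choose a shallow point $x(c)\in\Ball(c,r)$ in a closed cell
   \State Group the survivors by the cell of $x(c)$; let $N_1\ge N_2\ge\cdots$ be the group sizes
   \State Open the cells of the first $j$ groups, where $j$ maximizes $jN_j$ subject to $N_j\ge4n$\label{line:open}
  \EndWhile
  \State Play a playable survivor $\tilde x_t$ and observe $(x_t,y_t)$
  \State \textbf{if} $\|x_t-\tilde x_t\|>r$ \textbf{then return} \textsc{overflow}
  \State \textbf{if} $x_t$ is deep \textbf{then} credit the first $n$ survivors that cover it, in a fixed order of $\G$
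  \State Remove each $c$ with an account $\ge L$, or with $\mathrm{ucb}_{t+1}<u-\Delta$ somewhere on $\Ball(c,r)$
 \EndWhile
\EndWhile
\State \textbf{return} \textsc{refuted}
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:open}
Line~\ref{line:open} is always well defined, and at most $12K$ cells are opened in a phase. In the curved case no cell is ever opened.
\end{lem}

\paragraph{Algorithm for an unknown budget and threshold}
Algorithm~\ref{alg:main}, which we call SharedRS, finds the radius by bisection. It lowers the level only when the bisection shows that the level is unattainable. The two estimators use all past data, and the algorithm halts after round $T$. A learner who knows $\tau$ uses the inputs $(u_0,r_0)=(\tau,0)$. A learner who knows $\rho$ uses $(u_0,r_0)=(B,\rho)$.

\begin{algorithm}[h]
\caption{SharedRS with inputs $(u_0,r_0)$}\label{alg:main}
\begin{algorithmic}[1]
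\For{$u=u_0,\ u_0-\Delta,\ u_0-2\Delta,\ \dots$}
 \State $r_-\gets r_0$, $r_+\gets3$
 \While{$r_+-r_->h$}
  \State $r\gets(r_-+r_+)/2$
  \State \textbf{if} $\textsc{Run}(u,r)$ returns \textsc{overflow} \textbf{then} $r_-\gets r$ \textbf{else} $r_+\gets r$
 \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Regret analysis of SharedRS}

\begin{thm}\label{thm:upper}
Let $\nu>0$, let the norm be arbitrary, and suppose Assumption~\ref{ass:feasible} holds. With inputs $(\tau,0)$ or $(B,\rho)$, and with probability at least $1-\zeta$, SharedRS satisfies both
\[
R^n_T=\tO\big(\rho^{-m}T^{\alpha_n}\big)\qquad\text{and}\qquad R^l_T=\tO\big(\rho^{-m}T^{\alpha_l}\big).
\]
\end{thm}

With inputs $(B,\rho)$ we may take $\tau=V(\epsilon)$. SharedRS then competes with the RO solution for the true budget $\epsilon\ge\rho$, knowing neither that budget nor its value.

\section{Lower Bounds}

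Let $\bar\rho\in(0,1]$ be such that $\|y\|\le\bar\rho$ implies $|y|\le1/16$. In this section and its proofs, $\rho\in(0,\bar\rho]$ is fixed, constants may depend on it, and $T$ is sufficiently large. Consider three cases:
\begin{center}
(i) $\nu\ge2$;\qquad (ii) the norm is Euclidean and $\nu\ge1$;\qquad (iii) the norm is polyhedral.
\end{center}

\begin{thm}\label{thm:lower}
Let $\tau=0$, $\epsilon_t=\rho$ and $\eta_t\sim\mathcal N(0,R^2)$, all known to the learner. For every learner, each of the following holds for some $f$ and some adversary satisfying Assumption~\ref{ass:feasible}.
\begin{enumerate}
\item[(a)] In cases (i)--(iii), $\E R^n_T\ge T^{\alpha_n}/C$.
\item[(b)] For every norm and every $\nu>0$, $\E R^l_T\ge T^{(2\nu+3m)/(4\nu+4m)}/(C\log^{5/2}T)$.
\end{enumerate}
\end{thm}

Part (a) uses a corridor that is slightly too narrow for the ball, except at one unknown position. Part (b) uses an adversary who hides small losses among small gains, which matters only for lenient regret. Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for $\zeta=1/T$ gives the main result.

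\begin{cor}\label{cor:minimax}
In cases (i)--(iii), the minimax expected net and lenient regrets under Assumption~\ref{ass:feasible} are $\tilde\Theta(T^{\alpha_n})$ and $\tilde\Theta(T^{\alpha_l})$.
\end{cor}

AdveRS-2 \cite{saday} uses the bound $\mu_{t-1}+\beta_t\sigma_{t-1}$ with a fixed $\lambda$. Here $\beta_t$ is $B$ plus a noise term, chosen so that $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ for all $t$ with probability $1-\zeta$. It plays an $x$ that maximizes the optimistic critical radius. This is the largest distance $d_k(x,x')$, $x'\in\X$, for which the bound is at least $\tau$ on the whole ball of that radius around $x$.

\begin{proposition}\label{prop:advers}
For the Euclidean norm, there is an instance satisfying Assumption~\ref{ass:feasible} on which AdveRS-2 has $R^l_T\ge R^n_T\ge T^{(\nu+m)/(2\nu+m)}/C$ with probability at least $1-\zeta$.
\end{proposition}

\section{Conclusion}

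At a fixed radius, satisficing under observed attacks is polynomially easier than unperturbed optimization. Its cost comes from an $(m-1)$-dimensional search and, for lenient regret, from testing whether a function is nonnegative.

Some questions remain. For Euclidean attacks with $\nu<1$ and $m\ge2$, our net regret bounds are not shown to be tight. The same holds for norms that are neither Euclidean nor polyhedral when $\nu<2$. We have not optimized the dependence on $\rho$ or the logarithmic factors. Our results are statistical: SharedRS works on a grid of size exponential in $m$ and assumes exact searches over balls. Finally, they do not cover budgets above the critical radius.

\appendix

\section{Table of Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\epsilon$, $\rho$ & Radius in Assumption~\ref{ass:feasible}, and a lower bound on it\\
$u$, $r$ & Level and radius of a run\\
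$\Delta$, $w$, $h$ & Accuracy, side of a cell, spacing of the grid $\G$\\
$K$ & Bound on the number of exposed points\\
$\Sv$, $M$, $n$ & Survivors, their number at the start of a phase, depth threshold\\
$a_t$, $Z_t$, $L$ & Stake, credit, elimination threshold\\
$e_t$, $g_t$ & Prediction error $f(x_t)-\mu_{t-1}(x_t)$, deficit $u-\Delta-f(x_t)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:conf}}

Suppose $b_t$ is determined by the history and $x_t$. Then $\exp(R^{-2}\sum_{i\le t}(\pm b_i\eta_i-b_i^2/2))$ is a nonnegative supermartingale for either sign. By Ville's inequality, with probability at least $1-2e^{-L/R^2}$,
\begin{equation}\label{eq:mart}
\Big|\sum_{i\le t}b_i\eta_i\Big|<L+\frac12\sum_{i\le t}b_i^2\qquad\text{for all }t.
\end{equation}
Also $\Pr(\eta_t^2>2L)\le2e^{-L/R^2}$. For large $C_1$, we can therefore take a union bound over polynomially many such events.

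\paragraph{Local estimator}
Fix a cell. By (F1), $f=\phi^\top\theta+\delta$ on it, with $|\delta|\le C\Delta$. The polynomial is bounded on the cell, so $|\theta|\le C$. For $x$ in the cell,
\[
\hat f_t(x)-f(x)=\phi(x)^\top\Sigma_t^{-1}\Big(\sum_i\phi(x_i)\eta_i-D\theta+\sum_i\phi(x_i)\delta(x_i)\Big)-\delta(x).
\]
The self-normalized inequality \cite[Theorem~1]{abbasi} states that, with probability $1-\zeta'$, for all $t$,
\[
\Big\|\sum_i\phi(x_i)\eta_i\Big\|_{\Sigma_t^{-1}}^2\le R^2\log\frac{\det\Sigma_t}{\det(D\boldsymbol I)}+2R^2\log\frac1{\zeta'}.
\]
Since $|\phi|^2\le D$, the log-determinant ratio is at most $D\log(1+T)$. Taking $\zeta'=\zeta w^m/4$, the first two terms contribute at most $C\sqrt L\,\varsigma_t(x)$, in all cells at once. The third contributes at most $C\Delta\sqrt{n_t(x)}\,\varsigma_t(x)$, by Cauchy--Schwarz and $\sum_i(\phi(x)^\top\Sigma_t^{-1}\phi(x_i))^2\le\varsigma_t^2(x)$. This gives $|f-\hat f_t|\le W_t$.

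For later use, note that $\varsigma_t^2\le1$, and that a visit multiplies the determinant of its cell by $1+\varsigma_t^2(x_t)$. Hence every cell $Q$ satisfies
\begin{equation}\label{eq:potential}
\sum_{t:\,x_t\in Q}\varsigma_t^2(x_t)\le2D\log(1+T).
\end{equation}

\paragraph{GP predictor}
Put $\omega_t=\sigma_{t-1}^2(x_t)/\lambda\in[0,1]$. The ridge regression identity \cite{zhdanov} is
\[
\sum_t\frac{(y_t-\mu_{t-1}(x_t))^2}{1+\omega_t}=\min_{g\in\Hk}\Big\{\sum_t(y_t-g(x_t))^2+\lambda\|g\|_\Hk^2\Big\}.
\]
Taking $g=f$ and using $y_t-\mu_{t-1}(x_t)=e_t+\eta_t$ gives
\[
\sum_t\frac{e_t^2}{1+\omega_t}\le\lambda B^2+\sum_t\frac{\omega_t\eta_t^2}{1+\omega_t}-2\sum_t\frac{e_t\eta_t}{1+\omega_t}.
\]
By \eqref{eq:mart} with $b_t=e_t/(2+2\omega_t)$, the last term is at most $4L$ plus half of the left side. The middle term is at most $2L\sum_t\log(1+\omega_t)=2L\log\det(\boldsymbol I+\boldsymbol K_T/\lambda)$.

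It remains to bound this determinant. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\boldsymbol K_T$. The ellipsoid $\{(g(x_t))_{t\le T}:\|g\|_\Hk\le1\}$ contains a $j$-dimensional ball of radius $\sqrt{\kappa_j}$. By (F2) with $\varepsilon=j^{-s/m}$, it is covered by $e^{Cj}$ balls of radius $\sqrt T\,j^{-s/m}$. Comparing volumes gives $\kappa_j\le CTj^{-2s/m}$. Since $2s>m$,
\[
\log\det(\boldsymbol I+\boldsymbol K_T/\lambda)\le\sum_{j\ge1}\log\big(1+C(T/\lambda)j^{-2s/m}\big)\le C(T/\lambda)^{m/(2s)}=C\lambda.
\]
Thus $\sum_te_t^2\le CL\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:exposed}}

\paragraph{Part (a)}
If $r<4w$, the trivial bound $N\le w^{-m}$ suffices. Otherwise $\|c_i-x_i\|\le5r/4$. The ball of radius $5r/4$ about the origin is covered by $C$ balls of radius $r/2$ whose centers $v$ satisfy $r/4\le\|v\|\le5r/4$. Fix one such $v$. It suffices to bound the number $N_v$ of indices with $\|c_i-x_i-v\|\le r/2$.

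For these indices, consider the points $x_i+\theta_lv$, where $\theta_l=4lw/r$ and $l$ is an integer in $[0,r/(4w)]$. We claim that points with different $l$ are at least $w$ apart. For equal $i$ this follows from $\|v\|\ge r/4$. Otherwise a violation gives $i\ne j$ and $\theta\in[4w/r,1]$ with $\|x_i+\theta v-x_j\|<w$. By convexity of the norm,
\[
\|x_j-c_i\|<w+(1-\theta)\|x_i-c_i\|+\theta\|x_i+v-c_i\|\le r+2w-\theta r/2\le r,
\]
which contradicts the hypothesis.

Points with the same $l$ are translates of points in distinct cells. So the open balls of radius $w/2$ around all these points overlap at most $C$ times. They lie in a region of bounded volume, and hence $N_v\cdot\frac r{4w}\cdot w^m\le C$.

\paragraph{Part (b)}
Use the inner product of $\|\cdot\|$. Let $p_i=(x_i+c_i)/2$ and $v_i=x_i-c_i$. For $i\ne j$, put $d=p_i-p_j$ and $\bar v=(v_i+v_j)/2$. Then $x_i-c_j=\bar v+d$ and $x_j-c_i=\bar v-d$. Both have norm greater than $r+h$, while $\|\bar v\|\le r$. Therefore
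\begin{equation}\label{eq:sep}
\|d\|^2>2rh+2|\langle d,\bar v\rangle|.
\end{equation}
Split the indices into $Cr^{-m}$ classes, within which both $\{p_i\}$ and $\{v_i\}$ have diameter at most $r/8$. Take a class with at least two members, and let $v$ be one of its vectors $v_i$. For any pair in the class, $\|\bar v\|\ge r-\|d\|\ge7r/8$ and $\|\bar v-v\|\le r/8$. Thus $\|v\|\ge3r/4$, and \eqref{eq:sep} gives
\[
|\langle d,v\rangle|\le\frac{\|d\|^2}2+\frac r8\|d\|\le\frac{3r}{16}\|d\|\le\frac14\|v\|\,\|d\|.
\]
Projection onto $v^\perp$ therefore keeps at least half the length of $d$. By \eqref{eq:sep}, the projected $p_i$ are $\sqrt{rh/2}$-separated in an $(m-1)$-dimensional ball of radius $r/8$. The class has at most $C(1+\sqrt{r/h})^{m-1}\le Ch^{-(m-1)/2}$ members. \qed

\subsection{Proof of Lemma~\ref{lem:open}}

We use Tur\'an's bound: a graph with $N$ vertices and average degree $\bar d$ has an independent set of size at least $N/(\bar d+1)$.

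Suppose no survivor is playable. Each $x(c)$ is shallow and is covered by $c$. Hence $n\ge2$, and so $n\le M/(16K)$. Also $|\Sv|\ge15M/16$. Join two survivors if either one covers the point of the other. Each point $x(c)$ creates at most $n-2$ edges, so every induced subgraph has average degree at most $2n-4$.

In the curved case there is then an independent set of size at least $|\Sv|/(2n)>K$. This contradicts Lemma~\ref{lem:exposed}(b), so no cell is opened. From now on we exclude the curved case.

\paragraph{Large groups contain many survivors}
Let $\Sv'$ be the union of the groups of size less than $4n$. Add all edges within each such group. The graph on $\Sv'$ has an independent set of size at least $|\Sv'|/(6n)$, and Lemma~\ref{lem:exposed}(a) applies to this set. Hence $|\Sv'|\le6nK\le3M/8$, and the groups of size at least $4n$ contain at least $M/2$ survivors. In particular, line~\ref{line:open} is well defined. The chosen $j$ satisfies $N_i\le jN_j/i$ for each of these groups. Summing over $i$ gives
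\begin{equation}\label{eq:groups}
jN_j\ge M/(2H).
\end{equation}

\paragraph{Few cells lie on the frontier}
Let $\Sv^*$ be the last survivor set from which the phase chooses an action. Call a cell $Q$ a \emph{frontier cell} if it contains a point $x_Q$ covered by fewer than $n$ members of $\Sv^*$, and it meets $\Ball(c,r)$ for at least $2n$ members $c\in\Sv^*$. We show that there are at most $6K$ frontier cells.

Sample each member of $\Sv^*$ independently with probability $1/(2n)$, and fix a frontier cell $Q$. With probability at least $1/2$, no sampled member covers $x_Q$. At least $n$ members have a ball that meets $Q$ but do not cover $x_Q$. Independently of the first event, one of them, say $c_Q$, is sampled with probability at least $1-e^{-1/2}>1/3$.

Consider the cells for which both events occur. Their pairs $(x_Q,c_Q)$ satisfy the hypotheses of Lemma~\ref{lem:exposed}(a), so there are at most $K$ of them. Taking expectations proves the bound $6K$.

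\paragraph{At least half of the opened cells are frontier cells}
Consider one execution of line~\ref{line:open}. By \eqref{eq:groups}, fewer than $M/(16H)\le jN_j/8$ of the current survivors are missing from $\Sv^*$. So fewer than $j/4$ of the $j$ chosen groups lose $N_j/2$ or more members. Each remaining group keeps at least $N_j/2\ge2n$ members. Its cell still contains a shallow point, since the survivor set only shrinks. That cell is therefore a frontier cell. Different executions open different cells, so the phase opens at most $12K$ cells in total. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Call a round \emph{deep} if credits are paid in it. Every phase contains a round, so a phase is identified by its first round. For each possible first round and each stake rule, apply \eqref{eq:mart} to the following sequences:
\begin{itemize}
\item the sequence equal to $a_t$ in the deep rounds of that phase, and zero otherwise;
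\item for each $c\in\G$, the sequence equal to $a_t$ in the rounds of that phase in which $c$ is credited, and zero otherwise.
\end{itemize}
These sequences are determined by the history and $x_t$, and their number is polynomial in $T$. With probability at least $1-\zeta$, all these inequalities and the conclusions of Lemma~\ref{lem:conf} hold. We work on this \emph{good event}.

\paragraph{Levels and radii}
Suppose $u\le V(\epsilon)$ and $r\le\epsilon+h$. Take $c^*$ with $f\ge u$ on $\Ball(c^*,\epsilon)$, and take $c\in\G$ within distance $h$ of $c^*$. Every $x\in\Ball(c,r+h)$ satisfies $\|x-c^*\|\le\epsilon+3h$. As $\X$ is convex, $x$ is within $3h$ of $\Ball(c^*,\epsilon)$. By the choice of $h$, $f(x)\ge u-\Delta$.

The confidence bound therefore never excludes $c$. Each credit to $c$ is at most $-a_t\eta_t-a_t^2/2$, so its accounts stay below $L$ by \eqref{eq:mart}. Hence $\textsc{Run}(u,r)$ does not return \textsc{refuted}.

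An overflow implies $r<\epsilon$, so the bisection always has $r_-\le\epsilon$. When $u\le V(\epsilon)$, the preceding argument shows that it also has $r_+>\epsilon+h$. Such a level is never abandoned. Consequently every level used lies in $(\tau-\Delta,B]$.

Every radius used lies in $[\rho/2,3]$. With inputs $(B,\rho)$ this follows from $r\ge r_0$. With inputs $(\tau,0)$ it follows from $r\ge r_+/2>\epsilon/2$. Let $\bar K=K(\rho/2)$, which bounds $K$ in every run.

A level has at most $\lceil\log_2(3/h)\rceil$ runs. A completed phase multiplies $|\Sv|$ by at most $1-1/(16H)$, so a run has at most $16H^2$ phases. Thus each level has $\tO(1)$ phases.

\paragraph{Cost of one phase}
Let $I$ be the set of rounds in a phase at level $u$. Put
\[
g_t=u-\Delta-f(x_t),\qquad \xi_t=12C_0^2\Delta^2\big(1+n_t(x_t)\varsigma_t^2(x_t)\big).
\]
Then $|g_t|\le C$. Summing \eqref{eq:potential} over cells gives $\sum_{t\le T}\xi_t=\tO(T\Delta^2)$. We claim that
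\begin{align}
\sum_{t\in I}a(g_t-a)&\le C\bar KL^2+\sum_{t\in I}\xi_t\qquad\text{for every }a\in\Lambda,\label{eq:phaseA}\\
\sum_{t\in I}(g_t^+)^2&\le C\bar KL^2+\sum_{t\in I}(\xi_t+e_t^2).\label{eq:phaseB}
\end{align}

First consider the deep rounds, and fix a stake rule. We have $Z_t\le\frac12(g_t-\eta_t)^2\le CL$. An account is below $L$ before its last credit, so it ends the phase at most $CL$. Each deep round credits exactly $n$ of the $M$ initial survivors. Hence $n\sum_{\rm deep}Z_t\le CML$, which gives $\sum_{\rm deep}Z_t\le CKL$. By \eqref{eq:mart},
\begin{equation}\label{eq:deep}
\sum_{\rm deep}a_t(g_t-a_t)=\sum_{\rm deep}Z_t+\sum_{\rm deep}\big(a_t\eta_t-a_t^2/2\big)\le CKL.
\end{equation}
For a constant stake, this bounds the deep part of \eqref{eq:phaseA}. The predictive stake is $a_t=\frac12(g_t+e_t)^+$, and it satisfies
\[
4a_t(g_t-a_t)\ge(g_t^+)^2-e_t^2.
\]
Indeed, if $g_t+e_t\ge0$, the left side equals $g_t^2-e_t^2$. Otherwise the left side is zero and $g_t^+\le|e_t|$. So \eqref{eq:deep} also bounds the deep part of \eqref{eq:phaseB}.

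There is at most one overflow round, and it has $(g_t^+)^2\le C$. In every other round that is not deep, $x_t$ is a shallow point of $\Ball(\tilde x_t,r)$. It lies in an open cell because $\tilde x_t$ is playable. Also $\mathrm{ucb}_t(x_t)\ge u-\Delta$ because $\tilde x_t$ is a survivor. Thus $g_t\le2W_t(x_t)$, and
\[
(g_t^+)^2\le12C_0^2L\,\varsigma_t^2(x_t)+\xi_t.
\]
By Lemma~\ref{lem:open} and \eqref{eq:potential}, the first term sums to at most $CKL^2$ over these rounds. Since $a(g_t-a)\le(g_t^+)^2/4$, both \eqref{eq:phaseA} and \eqref{eq:phaseB} follow.

\paragraph{Net regret bound}
For a level $u$, put $z=u-\tau+2\Delta\in(\Delta,2B+2\Delta]$. In its rounds,
\begin{equation}\label{eq:shift}
\tau-f(x_t)=g_t-z+3\Delta.
\end{equation}
The values of $z$ are spaced by $\Delta$, and each level has $\tO(1)$ phases. Hence $\sum_{\rm phases}1/z=\tO(1/\Delta)$.

In each phase, apply \eqref{eq:phaseA} with $a=\Delta\lfloor z/\Delta\rfloor\in\Lambda$, which satisfies $\max\{\Delta,z/2\}\le a\le z$. With \eqref{eq:shift}, this gives
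\[
R^n_T\le3\Delta T+\sum_{\rm phases}\frac{C\bar KL^2}z+\frac1\Delta\sum_t\xi_t=\tO\big(\Delta T+\bar K/\Delta\big).
\]
By \eqref{eq:K} and the choice of $\Delta$, the right side is $\tO(\rho^{-m}T^{\alpha_n})$.

\paragraph{Lenient regret bound}
Let $\Delta'=\max\{\Delta,T^{-s/(2s+m)}\}$. Then $T\Delta'=T^{\alpha_l}$ and $\lambda\le T\Delta'^2$. For $b>0$ we have $(g-b)^+\le(g^+)^2/(4b)$. Taking $b=z+\Delta'$ in \eqref{eq:shift} gives
\[
(\tau-f(x_t))^+\le4\Delta'+\frac{(g_t^+)^2}{4(z+\Delta')}.
\]
Summing with \eqref{eq:phaseB} and Lemma~\ref{lem:conf},
\[
R^l_T\le4\Delta'T+\sum_{\rm phases}\frac{C\bar KL^2}z+\frac1{\Delta'}\sum_t(\xi_t+e_t^2)=\tO\big(\Delta'T+\bar K/\Delta\big)=\tO(\rho^{-m}T^{\alpha_l}).\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

In the remaining proofs, $\Delta$, $w$ and $n$ are new parameters. Fix a smooth $\psi:\mathbb R^m\to[0,1]$ with $\psi(x)=1$ for $|x|\le1$ and $\psi(x)=0$ for $|x|\ge2$. If $w\le1$ and the centers $z$ are at least $4w$ apart, then
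\begin{equation}\label{eq:bump}
\Big\|\sum_z\theta_z\,\psi\big((\cdot-z)/w\big)\Big\|_\Hk^2\le Cw^{-2\nu}\sum_z\theta_z^2.
\end{equation}
To see this, note that the supports have disjoint interiors. For integer $j\ge0$, the squared $H^j$ norm is thus at most $Cw^{m-2j}\sum_z\theta_z^2$. Interpolating between $j=0$ and $j=\lceil s\rceil$ gives \eqref{eq:bump}.

Also fix a smooth $\chi:\X\to[0,1]$ that equals one on $[3/8,5/8]^m$ and vanishes outside $\X_0=[1/4,3/4]^m$.

\paragraph{Part (a): the corridor}
First let $m\ge2$. Let $p$ maximize $|y|$ subject to $\|y\|\le\rho$. Put $e=p/|p|$ and $\delta(y)=|p|-\langle e,y\rangle$, using the standard inner product. For $\|y\|\le\rho$ we have $|y|\le|p|$, and so
\begin{equation}\label{eq:cap}
|y-p|^2\le2|p|\,\delta(y).
\end{equation}
For a polyhedral norm, \eqref{eq:cap} shows that $\delta$ is positive at every vertex of the ball other than $p$. By convexity, there is $C'\ge1$ with
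\begin{equation}\label{eq:vertex}
|y-p|\le C'\delta(y)\qquad\text{whenever }\|y\|\le\rho.
\end{equation}

Let $o$ be the center of $\X$, and put $q(x)=\langle e,x-o\rangle$. Define
\[
f_0=-\Delta+\kappa\,\chi\cdot(|p|^2-q^2),
\]
where the constant $\kappa>0$ gives the second term norm at most $B/3$. The adversary leaves actions outside $\X_0$ unchanged. It moves $\tilde x\in\X_0$ to $\tilde x+p$ if $q(\tilde x)\ge0$, and to $\tilde x-p$ otherwise. Every observed point then lies in
\[
\mathcal Z=\{x\in\X:|q(x)|\ge|p|\}\cup(\X\setminus\X_0),
\]
and $f_0\le-\Delta$ on $\mathcal Z$.

Let $w=C_3\Delta^{1/\bar\nu}$, with $C_3$ a large constant and $\Delta$ small. Choose $N\ge w^{-(m-1)}/C$ points $c_j$ on the hyperplane $q=0$, within $1/16$ of $o$ and at least $4w$ apart. Set $f_j=f_0+g_j$, where
\[
g_j(x)=\Delta\,\psi\big((x-c_j-p)/w\big)+\Delta\,\psi\big((x-c_j+p)/w\big).
\]

We check that $f_j\ge0$ on $\Ball(c_j,\rho)$. By symmetry, consider $x=c_j+y$ with $\langle e,y\rangle\ge0$. There $\chi(x)=1$ and $f_0(x)\ge-\Delta+\kappa|p|\delta(y)$. It thus suffices to have $g_j\ge\Delta$ on the cap $\delta(y)\le\Delta/(\kappa|p|)$. In cases (i) and (ii), $\bar\nu\ge2$. Then \eqref{eq:cap} gives $|y-p|\le\sqrt{2\Delta/\kappa}\le w$ on the cap, as required.

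In case (iii) we enlarge $g_j$ without changing it on $\mathcal Z$. For each $\ell=2^iw$ with $i\ge0$, consider the points of the cap with $\ell\le|y-p|\le2\ell$. Cover them by at most $C$ ordinary balls of radius $\ell/(4C')$, centered at such points. For each ball, add to $g_j$ a copy of $\Delta\psi$ scaled to equal $\Delta$ on it, and do the same for the opposite cap. By \eqref{eq:vertex} the centers have $\delta\ge\ell/C'$, so for small $\Delta$ these copies vanish on $\mathcal Z$. Their total norm is at most $C\sum_i\Delta(2^iw)^{-\nu}\le C\Delta w^{-\nu}$.

In every case $\|g_j\|_\Hk\le C\Delta w^{-\nu}\le CC_3^{-\nu}\le B/3$. So $\|f_j\|_\Hk\le B$ for small $\Delta$, and $f_j$ satisfies Assumption~\ref{ass:feasible}. On $\mathcal Z$ we have $0\le g_j\le\Delta$, and at most one $g_j$ is positive at any point.

Let $T_j$ count the rounds with $g_j(x_t)>0$. Under $f_j$ we have $R^n_T\ge\Delta(T-T_j)$. The Kullback--Leibler divergence from the law of the history under $f_0$ to its law under $f_j$ is at most $\Delta^2\E_0T_j/(2R^2)$. Pinsker's inequality, Jensen's inequality and $\sum_jT_j\le T$ give
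\[
\frac1N\sum_j\E_jT_j\le\frac TN+\frac{T\Delta}{2R}\sqrt{\frac TN}\le\frac{3T}4,
\]
provided $N\ge2$ and $T\Delta^2\le R^2N/4$. Both conditions hold when $\Delta$ is a small constant times $T^{\alpha_n-1}$. Some $f_j$ then has $\E_jR^n_T\ge\Delta T/4$.

For $m=1$, take $f_0=-\Delta$ and an adversary who never perturbs. Let $g_1/\Delta$ and $g_2/\Delta$ be fixed smooth functions into $[0,1]$ with disjoint supports, each equal to one on a ball of radius $\rho$. The last paragraph applies with $N=2$ and $\Delta=R/\sqrt{2T}$.

\paragraph{Part (b): losses hidden among gains}
Let $\Gamma=(w\mathbb Z)^m\cap\X$, where $1/w$ is an integer, and put $N=|\Gamma|$. The \emph{spreading adversary} moves each action to a least visited point of $\Gamma\cap\Ball(\tilde x_t,\rho)$, breaking ties in a fixed order. Every such ball contains a cube of side $\rho$, and hence at least $N/C$ points of $\Gamma$ for small $w$. If a point with $i$ earlier visits is chosen, then $iN/C\le T$. So for $N\le T$, no point is visited more than $n$ times, where $n\le CT/N$.

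Take $1/w=\lceil T^{1/(2s+m)}\rceil$, $J=\lceil\log T\rceil$ and $\Delta=\kappa J^{-2}w^s$, with $\kappa$ a small constant. Give each integer $i\in[-J,J]$ the weight $2^{1-2J}\binom{2J}{J+i}$. The odd integers have total weight one, and so do the even integers. Let $\pi_+$ and $\pi_-$ be the laws of $\theta=\Delta(i^2-1)$ for odd and even $i$, respectively. These laws have three properties:
\begin{itemize}
\item Both are supported in $[-\Delta,(J^2-1)\Delta]$, and $\pi_+$ is supported in $[0,\infty)$.
\item $\pi_-(\{-\Delta\})=2^{1-2J}\binom{2J}J\ge J^{-1/2}$.
\item Their moments of order less than $J$ agree, because a finite difference of order $2J$ annihilates polynomials in $i$ of lower degree.
\end{itemize}

Split $\Gamma$ into $\Gamma_1$ and $\Gamma_2$ according to whether the first coordinate is at most $1/2$. Under prior $j\in\{1,2\}$, draw independent $\theta_z$, from $\pi_+$ for $z\in\Gamma_j$ and from $\pi_-$ otherwise. Put
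\[
f=\sum_{z\in\Gamma}\theta_z\,\psi\big(4(\cdot-z)/w\big).
\]
Then $f(z)=\theta_z$, and \eqref{eq:bump} gives $\|f\|_\Hk\le CJ^2\Delta w^{-s}\le B$. Also $f\ge0$ on a ball of radius $\rho$ in the middle of half $j$. So every draw satisfies Assumption~\ref{ass:feasible}. Note that $\sqrt n\,J^2\Delta\le C\kappa$, which is at most $R$ for small $\kappa$.

Draw $n$ noisy observations at each $z$ in advance, and reveal them one per visit. The history is a function of these independent tables and the learner's randomness. Let $P_\pm$ be the law of one table under $\pi_\pm$. The likelihood ratios of tables with means $\theta$ and $\theta'$, relative to mean zero, have inner product $\exp(n\theta\theta'/R^2)$. Cauchy--Schwarz and the matching moments give
\[
4\,\mathrm{TV}(P_+,P_-)^2\le\sum_{i\ge J}\frac{(n/R^2)^i}{i!}\Big(\int\theta^i\,d(\pi_+-\pi_-)\Big)^2\le\frac8{J!}.
\]
The laws of the history under the two priors are therefore within $N\sqrt{2/J!}\le1/4$ in total variation. Let $T_z$ count the visits to $z$. It follows that
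\[
\E_1\sum_{z\in\Gamma_2}T_z+\E_2\sum_{z\in\Gamma_1}T_z\ge3T/4.
\]
Fix a prior $j$ for which $\E_j\sum_{z\notin\Gamma_j}T_z\ge3T/8$.

For $z\notin\Gamma_j$, conditioning on $\theta_z=-\Delta$ affects only the table at $z$. It changes the law of that table by at most $\sqrt n\,J^2\Delta/(2R)\le C\kappa$ in total variation. Since $T_z\le n$,
\[
\E_j[T_z\mid\theta_z=-\Delta]\ge\E_jT_z-C\kappa n.
\]
As $nN\le CT$, a small enough $\kappa$ gives
\[
\E_jR^l_T\ge\Delta J^{-1/2}\big(3T/8-C\kappa nN\big)\ge\Delta J^{-1/2}T/4.
\]
Some $f$ in the support of the prior has at least this expected regret. Finally, $Tw^s\ge T^{(s+m)/(2s+m)}/C$, and $(s+m)/(2s+m)=(2\nu+3m)/(4\nu+4m)$. \qed

\subsection{Proof of Proposition~\ref{prop:advers}}

Let $\tau=0$ and $f=-\Delta(1-\chi)$, so that $V(\rho)\ge0$. Use Gaussian noise and the spreading adversary with $1/w=\lceil T^{1/(2\nu+m)}\rceil$. Each grid point is visited at most $CTw^m\le Cw^{-2\nu}$ times.

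The posterior variance has the variational form
\[
\sigma_t^2(x)=\sup_{g\in\Hk\setminus\{0\}}\frac{g(x)^2}{\|g\|_\Hk^2+\lambda^{-1}\sum_{i\le t}g(x_i)^2}.
\]
Take $g=\psi((\cdot-x)/w)$, whose support contains at most $C$ grid points. With \eqref{eq:bump}, this gives $\sigma_t(x)\ge w^\nu/C_4$ for all $x$ and $t\le T$. The constant $C_4$ may depend on the fixed $\lambda$. Set $\Delta=Bw^\nu/(2C_4)$.

For large $T$ we have $\|f\|_\Hk\le B/2$. Apply the confidence bound of AdveRS-2 with $B/2$ in place of $B$. With probability at least $1-\zeta$, for all $t$ and everywhere on $\X$,
\[
\mu_{t-1}+\beta_t\sigma_{t-1}\ge f+\tfrac B2\sigma_{t-1}\ge0.
\]
The optimistic critical radius of $x$ is then $\max_{x'}d_k(x,x')$, which is maximized only at the corners of $\X$. So AdveRS-2 plays a corner in every round. The attacked point lies outside $\X_0$, where $f=-\Delta$. Hence $R^n_T=\Delta T\ge T^{(\nu+m)/(2\nu+m)}/C$. \qed

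\end{document}
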